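\documentclass[preprint]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\bC}{\mathbf{C}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{Breakdown of lexicographic incomplete Cholesky smoothers in high-degree
Isogeometric Analysis, and a quasi-robust replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Isogeometric Analysis, multigrid solvers with Gauss-Seidel smoothers slow down
rapidly as the spline degree $p$ grows. Incomplete factorizations are a popular
remedy: they take the geometry into account, and in experiments they appear to be
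robust in $p$. We prove that this robustness does not persist for level-of-fill
factorizations in lexicographic order. We consider the Poisson problem in two or
three dimensions and splines of maximum smoothness on uniform grids. For every
regular $C^1$ geometry, all sufficiently large $p$ and all sufficiently fine grids,
the incomplete Cholesky factorization meets a non-positive pivot in the second grid
line, for every level of fill up to $p/10$. If the breakdown is avoided by adding a
multiple of the diagonal, the usual spectral bounds for a smoother lose a factor of at
least $1.4^p$. We then show that a line Gauss-Seidel sweep in an $L_2$-orthonormalized
basis can be performed exactly with a factor that has no fill-in. The resulting smoother
cannot break down, needs no damping, and its sweeps have the same order of cost as
standard Gauss-Seidel sweeps. For conforming planar multi-patch discretizations with
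full elliptic regularity, and a coarsest grid with at least a fixed multiple of $p^2$
knot spans per direction, the V-cycle with one pre- and one post-smoothing step has a
convergence rate of at most $1-c/(\log p)^2$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Isogeometric Analysis (IgA), see~\cite{Hughes}, discretizes boundary value problems
with the spline functions that also describe the computational domain. Usually, the
domain consists of several patches, each being the image of the unit square or cube
under a geometry function. With splines of maximum smoothness, raising the degree $p$
adds only few unknowns. To benefit from this, one needs linear solvers whose
convergence does not suffer from large $p$.

Multigrid solvers with Gauss-Seidel smoothers are robust in the grid size, but their
iteration counts are observed to grow exponentially in $p$,
cf.~\cite{Gahalaut,Donatelli}. Smoothers based on the mass matrix overcome this in the
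single-patch case, see~\cite{HTZ,HT}. Takacs extended them to
conforming~\cite{Takacs18} and non-conforming~\cite{Takacs19} multi-patch
discretizations. His analysis covers the W-cycle in two dimensions and requires a
number of smoothing steps that grows at least linearly in $p$. In the patch-interiors,
these smoothers are set up on the parameter domain. So they ignore the geometry
function and depend on damping and scaling parameters. For this reason, they are
combined in~\cite{Takacs19} with a Gauss-Seidel sweep. That paper closes by asking
for ways to build the geometry into the smoother itself.

The obvious candidate is an incomplete Cholesky (IC) or LU factorization. Like the
Gauss-Seidel method, it consists of sparse triangular solves that are derived from the
actual stiffness matrix. Moreover, it is exact for a Kronecker product of banded mass
matrices, so one may expect it to unite the strengths of both smoothers. Experiments
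support this. Iteration counts that hardly depend on $p$ have been reported for
preconditioners without fill-in~\cite{Collier,SangalliTani} and for multigrid
smoothers with threshold-based dropping~\cite{Tielen}. (Overlapping Schwarz
smoothers~\cite{Riva} are another option.) However, the classical existence theory
for incomplete factorizations concerns M-matrices and
H-matrices~\cite{Meijerink,Manteuffel}, and the classical smoothing theory concerns
low-order stencils~\cite{Wittum}. It is well known that the factorization can fail for
general positive definite matrices~\cite{Kershaw}. We are not aware of any result
that decides what happens for isogeometric stiffness matrices as $p$ grows.

In the present paper, we decide this question for level-of-fill factorizations in
lexicographic order and splines of maximum smoothness on uniform grids. The answer is
negative (Theorem~\ref{thm:ic}). For large $p$ and fine grids, the factorization
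breaks down in exact arithmetic. This happens for every regular $C^1$ geometry function,
including the identity, and for every level of fill up to $p/10$. The standard repair,
adding a multiple of the diagonal, leads to spectral bounds that are exponentially bad.

The proof shows that the failure is caused by dropping entries. Our second result is
that the two smoothers from~\cite{Takacs19} can be merged without dropping anything.
We orthonormalize the B-splines in one direction and apply a line Gauss-Seidel sweep.
Although the transformed stiffness matrix couples all lines, the sweep can be realized
exactly within the sparsity pattern of the original matrix (Lemma~\ref{lem:sparse}).
For conforming discretizations in two dimensions with full elliptic regularity, we
prove that the V-cycle with one smoothing step converges with a rate of at most
$1-c/(\log p)^2$ (Theorem~\ref{thm:mg}). For this, we assume that the coarsest grid
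has at least a fixed multiple of $p^2$ knot spans per direction.

The paper has the following structure. Section~\ref{sec:model} introduces the model
problem and its discretization. Section~\ref{sec:ic} deals with incomplete Cholesky
smoothers and Section~\ref{sec:gs} with the new smoother. Conclusions are drawn in
Section~\ref{sec:fin}. Both theorems are proven in the Appendix.

\section{Model problem and discretization}\label{sec:model}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. For a
given source term $f_\Omega\in L_2(\Omega)$, we seek $u\in H^1_0(\Omega)$ with
\begin{equation}\label{eq:model}
 (u,v)_A:=(\nabla u,\nabla v)_{L_2(\Omega)}=(f_\Omega,v)_{L_2(\Omega)}
 \qquad\mbox{for all } v\in H^1_0(\Omega).
\end{equation}
We write $\|\cdot\|_A$ for the corresponding norm. The domain consists of $K$
non-overlapping patches $\Omega_k=G_k((0,1)^d)$. Each geometry function $G_k$ is
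\emph{regular}, i.e., it is injective and continuously differentiable on $[0,1]^d$ and
its Jacobian is invertible there.

Let $p\ge2$ and $h=1/n$. By $S$ we denote the splines of degree $p$ and smoothness
$C^{p-1}$ on the uniform grid with $n$ knot spans in $(0,1)$. Its B-spline basis for the
open knot vector is $B_0,\ldots,B_{n+p-1}$. The basis functions on $\Omega_k$ are
tensor products of these B-splines, composed with $G_k^{-1}$. The conforming
discretization requires the following condition.

\begin{assumption}\label{ass:match}
The closures of two patches are disjoint or share exactly one vertex, one closed edge or one
closed face. On shared edges and faces, the two parameterizations agree up to a
symmetry of the parameter domain.
\end{assumption}

The conforming space is
\[
 V_h:=\{v\in H^1_0(\Omega): v\circ G_k\in S\otimes\cdots\otimes S
 \mbox{ for } k=1,\ldots,K\}.
\]
We denote the stiffness matrix by $A$ and the mass matrix by $M$.

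Alternatively, the patches can be coupled by the symmetric interior penalty (SIPG)
method as in~\cite{Takacs19}, with a penalty that makes $A$ positive definite. Then,
grids and degrees may differ between the patches. Every interface term contains the
jump of at least one of its two arguments. So, for two basis functions of a patch that vanish on
its boundary, the entry of $A$ is the same as in the conforming case. The
next section only uses such entries and applies to both discretizations. There,
$p$ and $h$ refer to the first patch.

\section{Incomplete Cholesky smoothers}\label{sec:ic}

We recall the factorization IC($r$) with level of fill $r\in\{0,1,2,\ldots\}$,
cf.~\cite{Saad,Hysom}. Consider the graph given by the sparsity pattern of $A$. Two
basis functions from the interior of a patch are adjacent if and only if their indices
differ by at most $p$ in each direction. The pattern $\mathcal P_r$ consists of the
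diagonal and of all pairs $(i,j)$ that are joined by a path of at most $r+1$ edges
whose inner nodes have numbers below $\min\{i,j\}$. In particular, $\mathcal P_0$ is
the pattern of $A$.

Following~\cite{Manteuffel}, we admit a shift $\epsilon\ge0$; the standard method is
obtained for $\epsilon=0$. One seeks a lower triangular matrix $L$ with positive
diagonal that vanishes outside of $\mathcal P_r$ and satisfies
\begin{equation}\label{eq:ic}
 (LL^\top)_{i,j}=(A+\epsilon\diag A)_{i,j}\qquad\mbox{for all }(i,j)\in\mathcal P_r.
\end{equation}
These equations determine $L$ row by row. The factorization \emph{breaks down} if the
value required for some $L_{i,i}^2$, the pivot, is not positive.

We need to fix only the beginning of the numbering.

\begin{assumption}\label{ass:order}
The numbering starts with two grid lines of the first patch. The first line consists of
$B_i(x_1)B_1(x_2)$, $i=1,\ldots,n+p-2$, and the second one of $B_i(x_1)B_2(x_2)$,
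$i=1,\ldots,n+p-2$, in this order. For $d=3$, all these functions carry the additional
factor $B_1(x_3)$.
\end{assumption}

This holds for the lexicographic numbering of a single patch. It also holds for a
multi-patch domain if the patch-interiors are numbered first and lexicographically.

The multigrid theory in~\cite{HTZ,HT,Takacs18} measures the quality of a smoother,
here $LL^\top$, by the ratio $c_2/c_1$ of the constants in
\begin{equation}\label{eq:twosided}
 c_1A\le LL^\top\le c_2\,(A+h^{-2}M),\qquad c_1>0.
\end{equation}
Our first theorem states that either the factorization does not exist or this ratio
is exponentially large.

\begin{theorem}\label{thm:ic}
Let $d\in\{2,3\}$ and let Assumption~\ref{ass:order} hold. There is a degree $p_0$,
depending only on $G_1$, and for each $p\ge p_0$ there is a grid size $h^*(p)>0$, such
that the following holds for all $h\le h^*(p)$ and all levels of fill
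$0\le r\le p/10$.
\begin{enumerate}
\item[(a)] If $0\le\epsilon\le0.4^p$, then IC($r$) breaks down in the second grid line.
\item[(b)] If $\epsilon>0.4^p$ and IC($r$) does not break down,
then~\eqref{eq:twosided} implies $c_2/c_1\ge1.4^p$.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix. Its idea is as follows. At the highest frequency
along a grid line, the symbols of the matrices involved are only of size
$(2/\pi)^{2p}$. The exact Schur complement attains this small value through
cancellation. The incomplete factorization omits some of the products that should
cancel. For $r=0$ and up to powers of $p$, one of them has a factor of size at least
$(2/\pi)^p$ and a factor of size $(e/\pi)^p$. So, the error exceeds the quantity to be
approximated by a factor of about $(e/2)^p$ or more. Since the error oscillates, the incomplete Schur
complement is indefinite. More fill helps only slowly, because the omitted entries
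decay on a scale of $p$ indices.

\begin{remark}
An incomplete LU factorization can proceed past negative pivots. If no pivot
vanishes, it yields in case~(a) a symmetric indefinite matrix $B$. Then, $B^{-1}A$ has
eigenvalues of both signs. So, the smoothing iteration $I-\tau B^{-1}A$ diverges for
every real damping parameter $\tau\ne0$, and $B$ is not an admissible preconditioner
for the conjugate gradient method.
\end{remark}

\begin{remark}
Theorem~\ref{thm:ic} is asymptotic, and we do not determine $p_0$. It rules out a
convergence theory of the usual kind that is uniform in $p$, but it does not contradict the good results
observed for moderate degrees. It also makes no statement on fill-reducing orderings
or on the threshold-based dropping used in~\cite{Tielen}.
\end{remark}

\section{Multigrid with an orthogonalized Gauss-Seidel smoother}\label{sec:gs}

In this section, we consider the conforming discretization for $d=2$. We use nested
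spaces $V_0\subset V_1\subset\cdots$, where $V_\ell$ has $n_\ell=2^\ell n_0$ knot spans
per patch and direction, $n_0>p$. We describe the smoother on one level and omit the level
index.

Let $b_j:=B_{p+j-1}$, $j=1,\ldots,n-p$, be the B-splines without repeated knots, let
$S^0$ be their span, and let $Q$ be the $L_2$-orthogonal projector onto $S^0$. In the
spirit of~\cite{HTZ,HT}, we split
\begin{equation}\label{eq:split}
\begin{gathered}
 S=S^-\oplus S^0\oplus S^+,\\
 S^-:=(I-Q)\spn\{B_0,\ldots,B_{p-1}\},\quad
 S^+:=(I-Q)\spn\{B_n,\ldots,B_{n+p-1}\}.
\end{gathered}
\end{equation}
This splits $S\otimes S$ into nine products. We assign $S^0\otimes S^0$ to the interior
of the patch, the products with exactly one factor $S^0$ to the corresponding edges,
and the remaining four to the corresponding vertices.

As in~\cite{Takacs18,Takacs19}, we call the patch-interiors, edges and vertices
\emph{pieces}; here we include those on $\partial\Omega$. For a piece $T$, let $W_T$
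consist of all $v\in V_h$ such that $v\circ G_k$ belongs to the product assigned to $T$
if $T\subset\overline{\Omega_k}$, and vanishes otherwise. We will see that $V_h$ is the
direct sum of these spaces.

Let $CC^\top$ be the Cholesky factorization of the univariate mass matrix
$((b_i,b_j)_{L_2})_{i,j}$. The functions
\[
 e_j:=\sum_{i\le j}(C^{-1})_{j,i}\,b_i
\]
are the Gram-Schmidt orthonormalization of the $b_j$. We subdivide each patch-interior
into the \emph{lines} $S^0\otimes\spn\{e_j\}$, $j=1,\ldots,n-p$.

One pre-smoothing step solves the residual equation exactly, with respect to
$(\cdot,\cdot)_A$, on the following subspaces, one after the other:
\begin{enumerate}
\item patch by patch, the lines $j=1,\ldots,n-p$;
\item the spaces $W_T$ of all edges and vertices, in any order.
\end{enumerate}
Post-smoothing uses the reverse order. If $R_\ell$ is the error propagation operator of
the pre-smoother and $\Pi_\ell$ is the $A$-orthogonal projector onto $V_\ell$, the
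V-cycle has the error propagation operator
\begin{equation}\label{eq:vcycle}
 E_0:=0,\qquad E_\ell:=R_\ell^*\,(I-\Pi_{\ell-1}+E_{\ell-1}\Pi_{\ell-1})\,R_\ell,
\end{equation}
where $R_\ell^*$ is the $A$-adjoint of $R_\ell$. All corrections are $A$-orthogonal
projections onto subspaces that together span the whole space. So, the method is
well-defined and convergent for every geometry, and it has no parameters.

The functions $e_j$ are not local, so it is not obvious that the first step is
affordable. Let $A_T$ be the stiffness matrix of a patch-interior in the B-spline
basis. We write it as a block matrix $(A_{j,k})$, where the block indices refer to the
second direction. It has block bandwidth $p$, and each block has bandwidth $p$. Let
$\bC$ be the matrix with the blocks $C_{j,k}I$, and let $\widetilde L$ be the block
lower triangular part, including the diagonal blocks, of
$\widetilde A:=\bC^{-1}A_T\bC^{-\top}$. Given a residual $\underline r$, the sweep over
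all lines yields the correction
\[
 \bC^{-\top}\widetilde L^{-1}\bC^{-1}\underline r=\bC^{-\top}H^{-1}\underline r,
 \qquad\mbox{where}\quad H:=\bC\widetilde L.
\]
The reverse sweep uses the transposed matrix.

\begin{lemma}\label{lem:sparse}
The matrix $H$ is block lower triangular, its diagonal blocks are symmetric positive
definite, and it vanishes outside of the sparsity pattern of $A_T$. It can be computed
from $A_T$ with $\mathcal O(n^2p^3)$ operations.
\end{lemma}
\begin{proof}
As a product of block lower triangular matrices, $H$ is block lower triangular, and
$H_{k,k}=C_{k,k}\widetilde A_{k,k}$. All its blocks are linear combinations of the
$A_{j,k}$, so they have bandwidth $p$. Moreover,
\[
 H=A_T\bC^{-\top}-\bC(\widetilde A-\widetilde L).
\]
Both terms are products of a matrix with block bandwidth $p$ and a block upper
triangular matrix. Thus, $H_{j,k}=0$ for $j>k+p$.

Let $\widetilde D$ be the block diagonal of $\widetilde A$ and
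$X:=H-\frac12\bC\widetilde D$. Then, $X\bC^\top+\bC X^\top=A_T$, i.e.,
\[
 A_{j,k}=\sum_{l=\max\{1,j-p\}}^{k}\big(C_{k,l}X_{j,l}+C_{j,l}X_{k,l}^\top\big)
 \qquad\mbox{for } k\le j\le k+p.
\]
Since $X_{k,k}$ is symmetric, these equations can be solved for
$X_{k,k},X_{k+1,k},\ldots,X_{k+p,k}$, successively for $k=1,2,\ldots$. Each of the
$\mathcal O(np)$ blocks takes $\mathcal O(np^2)$ operations. Finally,
$H_{j,k}=X_{j,k}+C_{j,k}C_{k,k}^{-1}X_{k,k}$.
\qed\end{proof}

The equation for $X$ is the familiar linearization of the Cholesky factorization,
cf.~\cite{Murray}, here taken blockwise at the mass matrix. Since it is linear in $A_T$, no
products of blocks occur, and hence there is no fill-in to be dropped.

For the convergence analysis, we need the assumptions from~\cite{Takacs18}.

\begin{assumption}\label{ass:reg}
The functions $\nabla G_k$, $(\nabla G_k)^{-1}$ and $\nabla^2G_k$ are bounded by a
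constant $C_G$, and at most $C_N$ patches meet in a vertex. For every
$f_\Omega\in L_2(\Omega)$, the solution of~\eqref{eq:model} satisfies
$\|u\|_{H^2(\Omega)}\le C_R\|f_\Omega\|_{L_2(\Omega)}$.
\end{assumption}

\begin{theorem}\label{thm:mg}
There is an absolute constant $c_0\ge1$ such that the following holds. Let $d=2$,
$p\ge2$ and $n_0\ge c_0p^2$, and let Assumptions~\ref{ass:match} and~\ref{ass:reg} hold.
Then, the V-cycle~\eqref{eq:vcycle} satisfies
\[
 \|E_\ell\|_A\le1-\frac{c}{(\log p)^2}\qquad\mbox{for all }\ell,
\]
where $c>0$ depends only on $\Omega$, $C_G$, $C_N$ and $C_R$.
\end{theorem}

The proof is given in the Appendix. If the V-cycle is used as a preconditioner, the
conjugate gradient method needs $\mathcal O(\log p)$ iterations for a fixed error
reduction.

\begin{remark}
Let $N\eqsim Kn^2$ be the number of unknowns, where $n\ge p^2$. By
Lemma~\ref{lem:sparse}, the sweep over a patch-interior takes $\mathcal O(n^2p^2)$
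operations. The edge and vertex matrices are obtained from $A$ with
$\mathcal O(n^2p^3)$ operations per patch by transforming one direction at a time. An
edge matrix has dimension $\mathcal O(np)$ and bandwidth $\mathcal O(p^2)$, so it takes
$\mathcal O(np^5)$ operations to factorize it and $\mathcal O(np^3)$ to solve with it.
A vertex matrix has dimension $\mathcal O(p^2)$. Altogether, given $A$, the setup costs
$\mathcal O(Np^3)$. A smoothing step costs $\mathcal O(Np^2)$, like a standard
Gauss-Seidel sweep. For the choice $n_0\eqsim p^2$, the coarsest problem, which is solved
directly, has $\mathcal O(Kp^4)$ unknowns.
\end{remark}

\section{Conclusions and outlook}\label{sec:fin}

Lexicographic incomplete Cholesky factorizations are not robust in the spline degree,
not even on the unit square. Neither a level of fill up to $p/10$ nor a diagonal shift
changes this. By linearizing the factorization at the mass matrix, one obtains a
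smoother that keeps the sparsity, uses the actual geometry and cannot break down. In
the setting of Theorem~\ref{thm:mg}, its convergence bound depends only
logarithmically on the degree.

Several questions remain open. We do not know the smallest degree for which a breakdown
occurs, nor what happens for other orderings and dropping rules. The constant in
Theorem~\ref{thm:mg} still depends on the geometry, and the theorem covers neither
non-conforming nor three-dimensional discretizations. A numerical comparison with the
hybrid smoother from~\cite{Takacs19} has yet to be done.

\section*{Appendix}

We first prove Theorem~\ref{thm:ic} and then Theorem~\ref{thm:mg}.

Generic constants $c,\bar c>0$ are independent of the degree, the grid, the level of
fill and the shift. In the first part, they may depend on $G_1$. In the second part,
they are absolute in all univariate statements, and otherwise they may depend on the
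quantities named in Theorem~\ref{thm:mg}. We write $a\lesssim b$ for $a\le\bar c\,b$,
and $a\eqsim b$ if also $b\lesssim a$. We stretch the parameter domain by the factor
$1/h$, such that the knots are integers. For univariate functions,
$(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2$.

We use the notation
\[
 q:=2p+2,\qquad\theta_l:=\theta+2\pi l,\qquad
 \chi(\theta):=\frac{2\sin(\theta/2)}{\theta}.
\]
A Laurent series $\sum_ja_jz^j$ is the \emph{symbol} of the Toeplitz matrix
$(a_{i-j})_{i,j}$. For a polynomial $\sigma(\xi)$ of degree at most two, let
\begin{equation}\label{eq:symbol}
 \mathcal S[\sigma](e^{\ii\theta})
 :=(2\sin\tfrac\theta2)^q\sum_{l\in\mathbb Z}\sigma(\theta_l)\,\theta_l^{-q}.
\end{equation}
The Fourier transform of $b_j$ has the modulus $|\chi|^{p+1}$. So, by Plancherel's
theorem, the matrices with the entries $(b_i,b_j)$, $(b_i',b_j')$ and $(b_i',b_j)$ have
the symbols $\mathcal S[1]$, $\mathcal S[\xi^2]$ and $\pm\mathcal S[\ii\xi]$. These are
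real Laurent polynomials of degree $p$, and~\eqref{eq:symbol} extends to complex
$\theta$. For real $|\theta|\le\pi$ and $l\ne0$, we have
$|\theta/\theta_l|\le1/(2|l|-1)$. Therefore,
\begin{equation}\label{eq:size}
 \mathcal S[1]\eqsim\chi^q,\qquad\mathcal S[\xi^2]\eqsim\theta^2\chi^q,\qquad
 2/\pi\le\chi\le1\qquad\mbox{for }\theta\in[-\pi,\pi].
\end{equation}

In the first part, $p$ is always sufficiently large, and $w:=(r+1)p$. We
write $[\,\cdot\,]_w$ for the truncation of a matrix to the bandwidth $w$, and of a
symbol to the powers $z^j$ with $|j|\le w$. We will encounter symbols of the form
\begin{equation}\label{eq:aij}
\begin{gathered}
 a_{ij}=\mathcal S[\sigma_{ij}]+\epsilon_{ij},\qquad ij\in\{11,21,22\},\\
 \sigma_{11}=\xi^2+\nu_1,\qquad\sigma_{22}=\xi^2+\nu_2,\qquad
 \sigma_{21}=\kappa+\ii\gamma\xi,
\end{gathered}
\end{equation}
with real parameters that satisfy
\begin{equation}\label{eq:param}
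 \nu_1\eqsim\nu_2\eqsim|\kappa|\eqsim p^2,\quad
 \gamma=0\mbox{ or }|\gamma|\eqsim p,\quad
 \epsilon_{11}\ge0,\quad|\epsilon_{ij}|\lesssim p^2\,0.4^p.
\end{equation}
By the Fej\'er-Riesz theorem, $a_{11}(z)=f(z)f(1/z)$, where $f$ is a real polynomial of
degree at most $p$ with $f(0)>0$ and without zeros in the closed unit disk. We define
\begin{equation}\label{eq:g}
 g(z):=\frac{a_{21}(z)}{f(1/z)}=\sum_{j\le p}g_jz^j
 \qquad\mbox{and}\qquad
 \widetilde s:=a_{22}-\big[\,|[g]_w|^2\,\big]_w\qquad(|z|=1).
\end{equation}
The first lemma identifies $\widetilde s$ as the symbol of the incomplete Schur complement.

\begin{lemma}\label{lem:reduce}
Let $p$ and $r$ be fixed. Assume that there is a sequence of grids with $n\to\infty$
and of shifts in $[0,0.4^p]$ for which IC($r$) passes the first two lines. Then,
$\widetilde s\ge0$ on the unit circle for some symbols of the
form~\eqref{eq:aij}, \eqref{eq:param}.
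\end{lemma}
\begin{proof}
\emph{Step 1: The first two lines.} Let $A_{11}$, $A_{21}$, $A_{22}$ be the blocks of
the shifted matrix that belong to these lines, and likewise for $L$. An edge of the
graph changes the index within a line by at most $p$. By inspecting the admissible
paths, we see that $\mathcal P_r$ consists of the pairs with $|i-j|\le p$ in the first
diagonal block, with $-p\le j-i\le w$ in the block $21$, and with $|i-j|\le w$ in the
second diagonal block.

So, $L_{11}$ is the exact Cholesky factor of $A_{11}$. The matrix
$A_{21}L_{11}^{-\top}$ vanishes for $j<i-p$. Removing its entries with $j>i+w$ does not
affect the entries with $j\le i+w$ of its product with $L_{11}^\top$. Hence,
\[
 L_{21}=[A_{21}L_{11}^{-\top}]_w,\qquad[L_{21}L_{11}^\top]_w=A_{21},\qquad
 L_{22}L_{22}^\top=\widetilde S:=A_{22}-[L_{21}L_{21}^\top]_w.
\]
By assumption, $\widetilde S$ is positive definite.

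Subtracting $t$ times the functions of the first line from those of the second line
replaces $L_{21}$ by $L_{21}-tL_{11}$ and $A_{22}$ by
$A_{22}-t(A_{21}+A_{21}^\top)+t^2A_{11}$. By the second identity above, this leaves
$\widetilde S$ unchanged. Scaling a line changes $\widetilde S$ at most by a positive
factor. So, we may replace $B_1,B_2$ in the transversal directions by their
Gram-Schmidt orthonormalization $\beta_1,\beta_2$, where the shift is transformed
accordingly.

\emph{Step 2: The limits of the blocks.} We pass to a subsequence for which the shifts
converge, and we move the index $\lfloor n/2\rfloor$ to the origin. Let $\alpha$ be the
value of $|\det\nabla G_1|(\nabla G_1)^{-1}(\nabla G_1)^{-\top}$ at the point
$(\frac12,0)$ or $(\frac12,0,0)$. After multiplying the matrix by a positive number, we
may drop the factor $h^{d-2}$ and assume $\alpha_{11}=1$. The three blocks converge
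entrywise to Toeplitz matrices. Since $(\beta_j',\beta_j)=0$ and
$(\beta_1',\beta_2)=-(\beta_1,\beta_2')$, their symbols have the form~\eqref{eq:aij} with
\[
 \nu_j=\alpha_{22}\|\beta_j'\|^2,\qquad\kappa=\alpha_{22}(\beta_1',\beta_2'),\qquad
 \gamma=\pm2\alpha_{12}(\beta_1',\beta_2).
\]
For $d=3$, the term $\alpha_{33}\|\beta_1'\|^2$ is added to $\nu_1$ and $\nu_2$.

We verify~\eqref{eq:param}. The B-spline $B_j(y)$ is a linear combination of
$(1-y/k)_+^p$, $k=1,\ldots,j+1$, with a zero of order $j$ at the origin. So, for
$p\to\infty$, suitable multiples of $B_1(t/p)$ and $B_2(t/p)$ converge in
$H^1(0,\infty)$ to
\[
 \psi_1(t)=e^{-t/2}-e^{-t}\qquad\mbox{and}\qquad
 \psi_2(t)=e^{-t}-4e^{-t/2}+3e^{-t/3}.
\]
The function $\psi:=\psi_2-\frac{11}{10}\psi_1\ne0$ satisfies
\[
 (\psi_1,\psi)=0,\qquad(\psi_1',\psi')=-\tfrac3{40},\qquad(\psi_1',\psi)=-\tfrac1{20}.
\]
This yields the statements on $\nu_j$, $\kappa$ and $\gamma$. It also shows that the
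transformation from the normalized B-splines to $\beta_1,\beta_2$ stays bounded, which
yields the statements on $\epsilon_{ij}$.

\emph{Step 3: The limit of the factorization.} The non-zero part of the $j$-th column of
$L_{11}^{-\top}$ is $x/\sqrt{x_j}$, where $x$ is the last column of the inverse of the
leading section of $A_{11}$ that ends with the index $j$. We extend these sections by
the identity to the index set $\{i\in\mathbb Z:i\le j\}$. They are banded and bounded
uniformly in $n$. They are also positive definite uniformly in $n$, since for fixed $p$
the transversal derivative alone controls the Euclidean norm of the coefficients.
Thus, the sections and their inverses converge strongly in $\ell^2$.

The limit of the sections is $\mathcal L\mathcal L^\top$, where $\mathcal L$ is the lower triangular
Toeplitz operator with the symbol $f$; its inverse has the symbol $1/f$. So,
$L_{11}^{-\top}$ converges entrywise to the Toeplitz matrix with the symbol $1/f(1/z)$.
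The entries of $L_{21}$ and $\widetilde S$ are sums of fixed length. Hence, these
matrices converge entrywise to those with the symbols $[g]_w$ and $\widetilde s$. The
latter is positive semidefinite on finitely supported vectors, which shows
$\widetilde s\ge0$.
\qed\end{proof}

We have $g=\Phi f$ with $\Phi:=a_{21}/a_{11}$. Next, we locate the poles of $\Phi$ and
show that their residues do not cancel.

\begin{lemma}\label{lem:poles}
Let~\eqref{eq:aij} and~\eqref{eq:param} hold. There is a number
$Y\in[p^{1/4},p^{1/4}+1]$ with the following properties.
\begin{enumerate}
\item[(i)] On the circle $|z|=e^{-Y}$, we have $|\Phi|\lesssim p$.
\item[(ii)] The poles of $\Phi$ with $e^{-Y}\le|z|\le1$ are simple and of the form
$-x_j=-e^{-y_j}$, where $0<y_1<\cdots<y_J<Y$ and $J\lesssim p$. We have
$y_1=(1+o(1))\,\pi^2/(4p)$, and each interval of length one in $[0,Y]$ contains some
$y_j$.
\item[(iii)] The residues $\rho_j$ are real, have the same sign, and satisfy
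$p^{-4}x_j\lesssim|\rho_j|\lesssim x_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z=e^{\ii\theta}$ with $\theta=x+\ii y$, $|x|\le\pi+2\eta$ and $|y|\le p^{1/4}+2$,
where $\eta:=1/200$. From $|\sin(\theta/2)|^2=\sin^2(x/2)+\sinh^2(y/2)$, we obtain
$|\chi(\theta)|^2\ge\chi(x)^2\ge0.402$. So, $|\epsilon_{ij}\chi(\theta)^{-q}|\lesssim e^{-cp}$.
If $l\ne0$ and $|x|\le\pi-\eta$, or if $l>0$ and $x\ge0$, then
$|\theta_l|^2-|\theta|^2\gtrsim l^2$ and thus
\[
 |\theta/\theta_l|^q\le(1+c\,l^2p^{-1/2})^{-p-1}\lesssim l^{-4}e^{-c\sqrt p}.
\]
Consequently, for $|x|\le\pi-\eta$, we have
$a_{ij}=\chi(\theta)^q\big(\sigma_{ij}(\theta)+\mathcal O(e^{-c\sqrt p})\big)$. Since
$|\sigma_{11}(\theta)|\eqsim p^2$ and $|\sigma_{21}(\theta)|\lesssim p^2$, the function
$\Phi$ has no poles there and satisfies $|\Phi|\lesssim1$.

For $|x-\pi|\le2\eta$, we define the analytic functions
\[
 \Gamma_{ij}(\theta):=\sum_{l\ge0}\sigma_{ij}(\theta_l)\,\theta_l^{-q}
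 +\frac{\epsilon_{ij}}{2\,(2\sin\frac\theta2)^q}
 =\theta^{-q}\big(\sigma_{ij}(\theta)+\mathcal O(e^{-c\sqrt p})\big).
\]
Let $\theta^*:=2\pi-\overline\theta$ be the reflection of $\theta$ in the line $x=\pi$.
Using $\sigma_{ij}(-\overline\xi)=\overline{\sigma_{ij}(\xi)}$, we obtain
\begin{equation}\label{eq:twoterm}
 a_{ij}=(2\sin\tfrac\theta2)^q\,\big(\Gamma_{ij}(\theta)+\overline{\Gamma_{ij}(\theta^*)}\big).
\end{equation}
From now on, let $|x-\pi|\le\eta$ and $0\le y\le p^{1/4}+1$. For $\Gamma:=\Gamma_{11}$,
Cauchy's estimate yields
\begin{equation}\label{eq:logder}
 \Gamma'/\Gamma=-q/\theta+\mathcal O(1/p).
\end{equation}
In particular, $\partial_x\log|\Gamma|\le-1$. So, the smaller of the numbers
$|\Gamma(\theta)|$ and $|\Gamma(\theta^*)|$ is at most $e^{-2|x-\pi|}$ times the larger
one. By~\eqref{eq:twoterm}, $a_{11}$ can only vanish for $x=\pi$.

On this line, we write $\Gamma(\pi+\ii y)=|\Gamma|e^{-\ii\phi(y)}$ with $\phi(0)=0$.
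From~\eqref{eq:logder}, we obtain
\[
 \phi'(y)=\frac{q\pi}{\pi^2+y^2}+\mathcal O(1/p),\qquad\mbox{so}\qquad
 \sqrt p\lesssim\phi'(y)\lesssim p.
\]
With $\Psi:=\Gamma_{21}/\Gamma=\sigma_{21}/\sigma_{11}+\mathcal O(e^{-c\sqrt p})$,
equation~\eqref{eq:twoterm} reads
\[
 \Phi(-e^{-y})=\re\Psi+\tan\phi(y)\,\im\Psi.
\]
We choose $Y$ such that $\phi(Y)\in\pi\mathbb Z$, and we define $y_j$ by
$\phi(y_j)=(j-\frac12)\pi$. These points have the properties stated in~(ii), and the
residues with respect to $z$ are
\[
 \rho_j=-x_j\,\im\Psi(\pi+\ii y_j)\,/\,\phi'(y_j).
\]
A direct computation shows
\[
 \im\frac{\sigma_{21}}{\sigma_{11}}(\pi+\ii y)
 =\pi\,\frac{\gamma\,(\nu_1+\pi^2+y^2)-2\kappa y}{|\sigma_{11}(\pi+\ii y)|^2}.
\]
If $\gamma=0$, this has a fixed sign and a modulus $\eqsim y/p^2$. Otherwise, the first
term of the numerator dominates; then the sign is fixed and the modulus is $\eqsim1/p$.
Since $y_j\gtrsim1/p$, we obtain~(iii).

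It remains to show~(i) for $|x-\pi|\le\eta$. Since $|\Psi|\lesssim1$, it suffices to show
\[
 |\Gamma(\theta)+\overline{\Gamma(\theta^*)}|
 \gtrsim p^{-1}\max\{|\Gamma(\theta)|,|\Gamma(\theta^*)|\}\qquad\mbox{for }y=Y.
\]
For $|x-\pi|\ge1/q$, this follows from the above comparison of the moduli. For
$|x-\pi|\le1/q$, both summands are by~\eqref{eq:logder} of the form
$\Gamma(\pi+\ii Y)e^\zeta$ with $|\zeta|\le\frac12$, because $\Gamma(\pi+\ii Y)$ is
real. This finishes the proof.
\qed\end{proof}

Now, we estimate the coefficients that are affected by the truncations in~\eqref{eq:g}.

\begin{lemma}\label{lem:coef}
Let~\eqref{eq:aij} and~\eqref{eq:param} hold. There is a positive decreasing sequence
$(\mu_k)_{k\ge1}$ such that, with a sign that does not depend on $k$,
\begin{equation}\label{eq:mu0}
 \tfrac12\mu_k\le\pm(-1)^kg_{-k}\le2\mu_k\qquad\mbox{for all }k\ge1,
\end{equation}
and
\begin{equation}\label{eq:mu}
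 \mu_1\gtrsim p^{-4}\Big(\frac e\pi\Big)^p,\qquad
 \mu_k\gtrsim p^{-3}\Big(\frac2\pi\Big)^pe^{-ky_1},\qquad
 \sum_{k>p/2}\mu_k\lesssim e^{-cp}\Big(\frac e\pi\Big)^p.
\end{equation}
Moreover, $\big|\,|g|^2-[\,|g|^2]_w\big|\lesssim p^4(2/\pi)^{2p}$ holds on the unit circle.
\end{lemma}
\begin{proof}
Let $U$ be the harmonic function in the unit disk with the boundary values
$U(e^{\ii\theta})=\log\chi(\theta)$, $|\theta|\le\pi$. By~\eqref{eq:size}, we have
$|f|^2\eqsim p^2\chi^q$ on the circle. Since $\log|f|$ is harmonic, the maximum
principle yields
\begin{equation}\label{eq:f}
 |f(z)|\eqsim p\,e^{(p+1)U(z)}\qquad\mbox{for }|z|\le1.
\end{equation}
We have $U\ge\log(2/\pi)$ and
\[
 U(0)=\frac1\pi\int_0^\pi\big(\log(2\sin\tfrac\theta2)-\log\theta\big)\,\mathrm d\theta
 =\log\frac e\pi.
\]
In particular, $|f(z)|\eqsim p\,(e/\pi)^p$ for $|z|\le1/p$. For $0<x<1$, the Poisson
kernel of the point $-x$ is strictly increasing in $|\theta|$, while $\log\chi$ is
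strictly decreasing. So, Chebyshev's integral inequality yields $U(-x)<U(0)$, which also
holds for $x=1$. By continuity,
\begin{equation}\label{eq:gap}
 \max_{0<x\le1}\big(U(-x)+\tfrac12\log x\big)<U(0).
\end{equation}

In the formula $g_{-k}=\frac1{2\pi\ii}\oint\Phi(z)f(z)z^{k-1}\mathrm dz$, we move the
contour to $|z|=e^{-Y}$. Since $f>0$ on $[-1,1]$, Lemma~\ref{lem:poles} yields
\[
 \pm(-1)^kg_{-k}=\mu_k+\mathcal O\big(p^2(e/\pi)^pe^{-kY}\big),\qquad
 \mu_k:=\sum_{j=1}^J\frac{|\rho_j|}{x_j}\,f(-x_j)\,x_j^k.
\]
A summand with $y_j\in[\log p,1+\log p]$ shows
$\mu_k\gtrsim p^{-3}(e/\pi)^p(ep)^{-k}$. Since $p^6e^{-Y}\to0$, this
implies~\eqref{eq:mu0}, and it contains the first bound in~\eqref{eq:mu}. The summand
with $j=1$ yields the second bound. The third one follows from
\[
 \sum_{k>p/2}\mu_k\lesssim\frac{J}{1-x_1}\,\max_j f(-x_j)\,x_j^{(p+1)/2},
\]
where $J/(1-x_1)\lesssim p^2$, together with~\eqref{eq:f} and~\eqref{eq:gap}.

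Finally, $|g|^2=\Phi(z)a_{21}(1/z)$ holds on the unit circle. Let $z=e^{\ii\theta}$ with
$|\re\theta|\le\pi$ be one of the poles $-x_j$ or a point with $|z|=e^{-Y}$. Then,
$|\theta_l|\ge\pi\max\{1,2|l|-1\}$ for all $l$, and
$|z|^{p+1}|2\sin\frac\theta2|^q=|1-z|^q\le2^q$. So, \eqref{eq:symbol}
and~\eqref{eq:param} yield
\[
 |z^{p+1}a_{21}(1/z)|\lesssim p^2(2/\pi)^{2p}.
\]
By moving the contour as before, we see that the coefficients of $z^{\pm k}$ in $|g|^2$
are for $k>p$ bounded by a constant times
\[
 p^2(2/\pi)^{2p}\Big(\sum_{j=1}^Jx_j^{k-p-1}+p\,e^{-(k-p-1)Y}\Big).
\]
Summing over $k>w\ge p$ finishes the proof.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:ic}]
(a) The first line is factorized exactly, and for each $p$ there are only finitely many
$r$. So, by Lemma~\ref{lem:reduce}, it suffices to show that $\widetilde s$ is negative
at some point. We write
\begin{equation}\label{eq:sdecomp}
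 \widetilde s=a_{22}-|g|^2+\big(|g|^2-[\,|g|^2]_w\big)+D,\qquad
 D:=\big[\,|g|^2-|[g]_w|^2\,\big]_w.
\end{equation}
For $0\le j\le w$, the coefficient of $z^{\pm j}$ in $D$ is
$D_j=\sum_{k>w}g_{-k}\,g_{j-k}$. All indices in this sum are negative, so
$(-1)^jD_j>0$ by~\eqref{eq:mu0}. At the point $z_*:=e^{\ii(\pi-\pi/w)}$, we therefore
have
\[
 D(z_*)=\sum_{|j|\le w}|D_{|j|}|\cos(\pi j/w).
\]
The terms with $w/2\le|j|<w$ are not positive. The two terms with $|j|=w$ add up to at
most $-\frac12\mu_1\mu_{w+1}$. Each of the at most $w$ remaining terms is bounded by
$4\mu_{w+1}\sum_{k>p/2}\mu_k$. Using~\eqref{eq:mu} and $w\le p^2/10+p$, we obtain
\[
 D(z_*)\le-\tfrac14\mu_1\mu_{w+1}
 \le-c\,p^{-7}\Big(\frac e\pi\Big)^p\Big(\frac2\pi\Big)^pe^{-(w+1)y_1},
\]
where $(w+1)y_1\le(\pi^2/40+o(1))\,p\le p/4$.

From~\eqref{eq:size} and $w\ge p$, we obtain $a_{22}(z_*)\lesssim p^2(2/\pi)^{2p}$. So,
\eqref{eq:sdecomp} and the last statement of Lemma~\ref{lem:coef} yield
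\[
 \widetilde s(z_*)\le\Big(\frac2\pi\Big)^{2p}
 \Big(\bar c\,p^4-c\,p^{-7}e^{(3/4-\log2)\,p}\Big).
\]
Since $\log2<3/4$, this is negative for large $p$.

(b) Let $n>2p$. Consider the spline whose coefficients with respect to $p+1$ consecutive
B-splines $b_j$ are those of the polynomial $(1-z)^p$. The sum of their squares is
$\binom{2p}{p}\ge4^p/(2p+1)$. By~\eqref{eq:size}, the squared $H^1$-norm of this spline
is bounded by a constant times
\[
 4^p\max_{0<t\le\pi/2}\Big(\frac{\sin^2t}{t}\Big)^{2p}\le4^p\,0.53^p,
\]
because $\max_{t>0}\sin^2(t)/t=0.7246\ldots$. Let $\underline v$ be the coefficient vector of
the $d$-fold tensor product of this spline on the first patch. Then,
\[
 \underline v^\top(A+h^{-2}M)\,\underline v\lesssim h^{d-2}\,4^{dp}\,0.53^{2p}.
\]
All pairs of indices from the support of $\underline v$ belong to $\mathcal P_0$. The
B-splines $b_j$ have integral one and a support of length $p+1$, so the corresponding
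diagonal entries of $A$ are $\gtrsim h^{d-2}p^{-d-2}$. Thus, \eqref{eq:ic} yields
\[
 \underline v^\top LL^\top\underline v\ge\epsilon\,\underline v^\top(\diag A)\,\underline v
 \gtrsim\epsilon\,h^{d-2}\,p^{-8}\,4^{dp},
\]
and hence $c_2\gtrsim\epsilon\,p^{-8}\,0.53^{-2p}$. Testing~\eqref{eq:twosided} with a unit
vector shows $c_1\le1+\epsilon$. The statement follows from
$\epsilon/(1+\epsilon)\ge\frac12\,0.4^p$ and $0.4/0.53^2>1.42$.
\qed\end{proof}

We turn to Theorem~\ref{thm:mg}; from now on, $p\ge2$ is arbitrary. We continue the
sequences $(b_j)$ and $(e_j)$ to all $j\ge1$, where $b_j$ has the support $[j-1,j+p]$.
The following decay estimate uses the weighting technique of Combes and
Thomas~\cite{Combes}.

\begin{lemma}\label{lem:decay}
The matrices $M_k:=((b_i,b_j))_{i,j=1}^k$ satisfy
$|(M_k^{-1})_{i,j}|\le\bar c^{\,p}e^{-c|i-j|/p}$. Moreover,
$(2/\pi)^{p+1}\le C_{j,j}\le1$.
\end{lemma}
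\begin{proof}
Let $m(\theta):=\mathcal S[1](e^{\ii\theta})$; on the real axis, $(2/\pi)^q\le m\le1$.
Since $C_{j,j}$ is the distance of $b_j$ from the span of its predecessors, this yields
the second statement.

Let $\theta\in[-\pi,\pi]$ and $|\zeta-\theta|\le1/q$. We have
$|\zeta/\zeta_l|\le(1+\bar c/q)/(2|l|-1)$ for $l\ne0$, and $\log\chi$ is Lipschitz
continuous on this set. So, $|m(\zeta)|\lesssim|\chi(\zeta)|^q\lesssim m(\theta)$. By
Cauchy's estimate, there is a constant $c$ such that
$|m(\theta\pm\ii c/p)-m(\theta)|\le\frac12m(\theta)$.

The matrices $(e^{\pm c(i-j)/p}(M_k)_{i,j})$ are sections of the Toeplitz matrices with
the symbols $m(\theta\mp\ii c/p)$. So, their symmetric parts are bounded from below by
$\frac12(2/\pi)^q$, and all entries of their inverses are bounded by $2(\pi/2)^q$. These
entries are $e^{\pm c(i-j)/p}(M_k^{-1})_{i,j}$.
\qed\end{proof}

\begin{lemma}\label{lem:stable}
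Let $n\ge c_0p^2$ with a sufficiently large absolute constant $c_0$. Every $v\in V_h$
is a sum of functions $v_j$, one from each subspace used by the smoother, with
\[
 \sum_j\|v_j\|_A^2\lesssim\|v\|_A^2+h^{-2}\|v\|_{L_2(\Omega)}^2.
\]
\end{lemma}
\begin{proof}
First, \eqref{eq:size} yields the inverse estimate $\|s'\|\lesssim\|s\|$ for $s\in S^0$.

Let $s^-=(I-Q)t$ with $t\in\spn\{B_0,\ldots,B_{p-1}\}$. For knot spans of length one,
the B-spline coefficients of any spline are bounded by $\bar c^{\,p}$ times its
$L_2$-norm, see~\cite{deBoor}. The coefficients of $t$ are among those of $s^-$. So,
$|(t,b_j)|\le\bar c^{\,p}\|s^-\|$, and $(t,b_j)=0$ for $j>p$. By Lemma~\ref{lem:decay},
the $j$-th coefficient of $Qt$ is bounded by $\bar c^{\,p}e^{-cj/p}\|s^-\|$. Hence,
\[
 \|s^-\|_{H^1(n/2,n)}\le\bar c^{\,p}e^{-cn/p}\|s^-\|\le\tfrac14\|s^-\|
\]
if $c_0$ is large enough. By symmetry, $\|s^+\|_{H^1(0,n/2)}\le\frac14\|s^+\|$ for
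$s^+\in S^+$. This implies $|(s^-,s^+)|\le\frac12\|s^-\|\|s^+\|$.

Now, let $s=s^-+s^0+s^+$ according to~\eqref{eq:split}. Since $S^0$ is orthogonal to
$S^\pm$, the norms of all three components are $\lesssim\|s\|$. The inverse estimate
bounds the derivative of $s^0$. On $(0,n/2)$, we use $s^-=s-s^0-s^+$, and likewise for
$s^+$ on $(n/2,n)$. So, each component $s^\ast$ satisfies
\begin{equation}\label{eq:comp}
 \|s^\ast\|\lesssim\|s\|\qquad\mbox{and}\qquad\|(s^\ast)'\|\lesssim\|s'\|+\|s\|.
\end{equation}

We apply this splitting to $v\circ G_k$ in both directions and collect the components
assigned to a piece $T$ in a function $v_T$. Only $s^-$ can be non-zero at the left end
of the interval, and only $s^+$ at the right end. So, the traces of the components on an
edge are zero or the univariate components of the trace of $v$. Since~\eqref{eq:split}
is invariant under reflection, Assumption~\ref{ass:match} shows that $v_T$ is continuous
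and vanishes on $\partial\Omega$. Thus, $v_T\in W_T$.

By~\eqref{eq:comp}, the nine components are bounded by $v\circ G_k$ both in $L_2$ and in
$H^1$ of the stretched parameter domain. The splitting of the interior component into
lines is $L_2$-orthogonal, and the inverse estimate applies to each line. Transforming
back to $\Omega_k$ and summing over the patches finishes the proof.
\qed\end{proof}

The next lemma shows that the derivatives of the $e_j$ satisfy one half of an
orthogonality relation. Its proof uses the structure behind the Szeg\H{o} recursion,
cf.~\cite{Simon}.

\begin{lemma}\label{lem:bessel}
We have $\|e_j'\|\ge(2/\pi)^{p+1}$ and
$\|\sum_jt_je_j'\|^2\lesssim\sum_jt_j^2\|e_j'\|^2$ for all finite real sequences $(t_j)$.
\end{lemma}
\begin{proof}
Let $\tau$ be the shift $(\tau s)(y):=s(y-1)$, such that $\tau b_j=b_{j+1}$. For finite
linear combinations $s$ of the $b_j$, we have
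$\|s-\tau s\|\le\|s'\|\lesssim\|s-\tau s\|$, where the second estimate follows
from~\eqref{eq:size}. So, it suffices to show both statements for
$d_j:=e_j-\tau e_j$ instead of $e_j'$.

The coefficient of $b_j$ in $e_j$ is $1/C_{j,j}$, and $(e_j,b_j)=C_{j,j}$. Therefore,
\[
 \lambda_j:=(\tau e_j,e_{j+1})=C_{j+1,j+1}/C_{j,j}\in(0,1].
\]
Since $\lambda_j=-(d_j,e_{j+1})=(\tau e_j,d_{j+1})$, we have
$\lambda_j\le\min\{\|d_j\|,\|d_{j+1}\|\}$. With Lemma~\ref{lem:decay}, this yields the
first statement.

Let $P_j$ be the orthogonal projector onto $\spn\{b_1,\ldots,b_j\}$, and let $e_j^*$ be
the mirror image of $e_j$ within this space. It spans the orthogonal complement of
$b_2,\ldots,b_j$ in this space, and $(e_j^*,b_1)=C_{j,j}$. The function $P_je_{j+1}^*$
is orthogonal to $b_2,\ldots,b_j$, so testing with $b_1$ shows
$P_je_{j+1}^*=\lambda_je_j^*$. Also $P_j\tau e_j$ is orthogonal to $b_2,\ldots,b_j$ and
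hence a multiple of $e_j^*$. For $j\ge i+2$, we obtain
\begin{equation}\label{eq:prod}
 |(d_i,d_j)|=|(e_i,\tau e_j)|\le\|P_ie_j^*\|=\lambda_i\cdots\lambda_{j-1}
 \le\|d_i\|\,\|d_j\|\prod_{l=i+1}^{j-2}\lambda_l.
\end{equation}

Let $j_1<j_2<\cdots$ be the indices with $\|d_j\|\le\frac12$. For them,
$\lambda_j\le\frac12$. So, \eqref{eq:prod} and, for adjacent indices, the Cauchy-Schwarz
inequality yield $|(d_{j_a},d_{j_b})|\le4\cdot2^{-|a-b|}\|d_{j_a}\|\|d_{j_b}\|$. This
shows the second statement for the sum over these indices. For the sum over all other
indices, orthonormality yields
$\|\sum t_jd_j\|^2\le4\sum t_j^2\le16\sum t_j^2\|d_j\|^2$.
\qed\end{proof}

The logarithm in Theorem~\ref{thm:mg} stems from the next lemma. It uses the classical
dyadic argument for triangular truncations, cf.~\cite{Kwapien,Oswald}.

\begin{lemma}\label{lem:trunc}
Let $v_j$ and $w_j$ belong to the $j$-th line of one patch. Then,
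$\|\sum_jv_j\|_A^2\lesssim\sum_j\|v_j\|_A^2$ and
\[
 \Big|\sum_{i>j}(v_i,w_j)_A\Big|\lesssim(\log p)
 \Big(\sum_i\|v_i\|_A^2\Big)^{1/2}\Big(\sum_j\|w_j\|_A^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The norm $\|\cdot\|_A$ is equivalent to the $H^1$-seminorm on the stretched parameter
domain. There, the $x_1$-derivatives of the $v_j$ are orthogonal, and
Lemma~\ref{lem:bessel} applies to the $x_2$-derivatives for each fixed $x_1$. This shows
the first estimate.

The B-spline coefficients of $e_i$ are $C_{i,i}$ times the last column of $M_i^{-1}$. So,
Lemma~\ref{lem:decay} yields $\|e_i\|_{H^1(0,j+p)}\le\bar c^{\,p}e^{-c(i-j)/p}$ for
$i>j$. Since $e_j$ is supported in $[0,j+p]$, $\|e_i\|=1$ and
$\|e_i'\|\ge(2/\pi)^{p+1}$, we obtain
\[
 |(v_i,w_j)_A|\lesssim\bar c^{\,p}e^{-c(i-j)/p}\,\|v_i\|_A\|w_j\|_A.
\]
We choose a power of two $2^k\eqsim p^2$ such that
$\sum_{l>2^k}\bar c^{\,p}e^{-cl/p}\le1$, and we divide the indices into consecutive
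groups of length $2^k$. Pairs $(i,j)$ whose groups are neither equal nor adjacent
satisfy $i-j>2^k$. So, they contribute at most a constant times the product of the two
square roots.

All other pairs with $i>j$ can be arranged in $k+1$ families of rectangles $I'\times I$.
In one family, $I$ and $I'$ are adjacent groups. In the other families, they are the two
halves of a dyadic interval of length $2,4,\ldots,2^k$, respectively. Within each
family, the sets $I$ are disjoint, and so are the sets $I'$. By the first estimate and
the Cauchy-Schwarz inequality, each family also contributes at most a constant times the
product of the two square roots. Since $k+1\lesssim\log p$, the proof is complete.
\qed\end{proof}

It remains to combine these results. We use the V-cycle argument of
McCormick~\cite{McCormick}.

\begin{proof}[of Theorem~\ref{thm:mg}]
Let $\ell\ge1$ and $u\in V_\ell$. We number the subspaces in the order of the
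pre-smoother. Let $u_0:=u$, let $\delta_j$ be the $A$-orthogonal projection of $u_{j-1}$
onto the $j$-th subspace, and let $u_j:=u_{j-1}-\delta_j$. Then,
$v:=R_\ell u=u-\sum_j\delta_j$ and
\[
 \sum_j\|\delta_j\|_A^2=\|u\|_A^2-\|v\|_A^2.
\]
Let $w:=(I-\Pi_{\ell-1})v$. Under our assumptions, \cite[Theorem~3.7]{Takacs18} states
that
\[
 \|(I-\Pi_{\ell-1})\varphi\|_{L_2(\Omega)}\lesssim n_{\ell-1}^{-1}\|\varphi\|_A
\]
for all $\varphi\in H^1_0(\Omega)$ that are patchwise in $H^2$, with a constant that is
independent of $p$. We apply this to $\varphi=w$. So, Lemma~\ref{lem:stable} provides a
splitting $w=\sum_jw_j$ with $\sum_j\|w_j\|_A^2\lesssim\|w\|_A^2$.

Since $(u_j,w_j)_A=0$, we have
\[
 \|w\|_A^2=(v,w)_A=\sum_j(v-u_j,w_j)_A=-\sum_{i>j}(\delta_i,w_j)_A.
\]
The pairs within one patch-interior are estimated by Lemma~\ref{lem:trunc}. The lines of
each patch are visited consecutively. So, the remaining pairs add up to terms
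$(\delta_{T'},w_T)_A$, where $\delta_{T'}$ and $w_T$ are the sums over two different
pieces. Each piece interacts with a bounded number of other pieces, and the first
estimate of Lemma~\ref{lem:trunc} bounds the sums over a patch-interior. Altogether, we
obtain
\begin{equation}\label{eq:mccormick}
 \|w\|_A^2\le\Lambda\,\big(\|u\|_A^2-\|v\|_A^2\big)
 \qquad\mbox{with}\qquad\Lambda:=\bar c\,(\log p)^2.
\end{equation}

The operators $E_\ell$ are self-adjoint and positive semidefinite with respect to
$(\cdot,\cdot)_A$. Let $\varrho:=\Lambda/(1+\Lambda)$, such that
$(1-\varrho)\Lambda=\varrho$. If $\|E_{\ell-1}\|_A\le\varrho$, then~\eqref{eq:vcycle}
and~\eqref{eq:mccormick} yield
\[
 (E_\ell u,u)_A\le\|w\|_A^2+\varrho\,\big(\|v\|_A^2-\|w\|_A^2\big)
 \le(1-\varrho)\Lambda\,\big(\|u\|_A^2-\|v\|_A^2\big)+\varrho\|v\|_A^2
 =\varrho\|u\|_A^2.
\]
Since $E_0=0$, the theorem follows by induction.
\qed\end{proof}

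\end{document}
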